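# A LOG LOG CONDITION ON THE KERNEL FOR ALMOST EVERYWHERE CONSISTENCY OF RECURSIVE REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $(X,Y)$ has a joint density on $R^p\times R$ and that $E|Y|<\infty$. We ask whether Isogai's recursive estimators of $m(x)=E[Y|X=x]$ are strongly consistent at almost every point when no continuity is assumed. The step sizes are $a/n$ and the bandwidths are $n^{-r/p}$ or $1/\lceil n^{r/p}\rceil$, with $0<a\le1$ and $0<r<1$. The answer is negative for some kernels satisfying all of Isogai's conditions. It is positive for every bounded probability kernel with a finite logarithmic moment whose $L^1$ modulus of continuity is $O((\log\log 1/t)^{-\alpha})$ with $\alpha>1$. For the second bandwidth sequence this is sharp, since $\alpha=1$ does not suffice. For the first, the modulus $1/\log\log\log(1/t)$ does not suffice. With either sequence the Nadaraya–Watson estimator can fail almost everywhere even if the modulus is $O(t^\alpha)$, for any given $0<\alpha<1/2$.

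## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector $(X,Y)$ with probability density function (p.d.f.) $f^*$ on $R^p\times R$. Put
$$f(x)=\int f^*(x,y)\,dy,\qquad q(x)=\int yf^*(x,y)\,dy,$$
so that the regression function is $m=q/f$ on $\{f>0\}$. Given a bounded p.d.f. $K$ and bandwidths $h_n$, Isogai [9] starts from $m_0=0$, $f_0=c>0$ and defines
$$\begin{aligned}f_n(x)&=f_{n-1}(x)+a_n\{D_{h_n}K(x-X_n)-f_{n-1}(x)\},\\ m_n(x)&=m_{n-1}(x)+a_nf_n(x)^{-1}(Y_n-m_{n-1}(x))\,D_{h_n}K(x-X_n).\end{aligned}\tag{1.1}$$
Here $a_n=a/n$, $D_hK(u)=h^{-p}K(u/h)$ and $0^{-1}=0$. This class extends the estimator of Ahmad and Lin [1]. Under Parzen's condition $|u|^pK(u)\to0$, a finite second moment and a bandwidth condition, Isogai proves strong consistency at those points of $\{f>0\}$ where $f$, $q$ and $\int y^2f^*dy$ are continuous. There need not be any such point. It is therefore natural to ask whether the same estimators always converge almost everywhere (a.e.).

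Devroye [6], Krzyżak and Pawlak [10], Greblicki and Pawlak [8] and Walk [17] give a.e. results for recursive estimators, some of them for arbitrary distributions of $X$. To our knowledge, whenever these results allow an arbitrary density they require the kernel to have an integrable, radially decreasing majorant. Parzen's condition does not provide one, and Cerdà and Sueiro [3] show that a majorant is necessary for convergence at all Lebesgue points. Without it, the classical tool is the lemma of Zó [18]. That lemma handles lacunary dilations under a logarithmic moment and the Dini condition $\int_0^1\omega_K(t)\,dt/t<\infty$, where
$$\omega_K(t)=\sup_{|v|\le t}\|K(\cdot+v)-K\|_1 .$$

We show that, for the bandwidths $n^{-r/p}$ and $1/\lceil n^{r/p}\rceil$, the estimators (1.1) need much less. A logarithmic moment and $\omega_K(t)=O((\log\log1/t)^{-\alpha})$ with $\alpha>1$ give a.e. strong consistency for every $f^*$ with $E|Y|<\infty$. For the second sequence the exponent is exact. For the first, a gap of one iterated logarithm remains between our positive and negative results. For the Nadaraya–Watson estimator, no Hölder modulus of order below $1/2$ is enough. Hence there are kernels for which consistency is gained by computing the estimator recursively.

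REMARK 1.1. Sharpness refers to classes of kernels, since an individual kernel with an integrable radially decreasing majorant needs no smoothness. The densities $f$ in our counterexamples are unbounded.

The double logarithm comes from the multiplicative structure of the integers. A similar phenomenon occurs in Khinchin's problem on the averages $n^{-1}\sum_{j\le n}\psi(jx)$ of a fixed periodic function, where Berkes and Weber [2] proved Koksma's $\log\log$ condition optimal. Our Lemma 4.2 uses nearly multiplicatively invariant sets of integers, as do the counterexamples to Khinchin's conjecture of Marstrand [11] and Quas and Wierdl [14]. The idea of proving a weak type inequality by an $L^2$ estimate of the bad part is due to Fefferman [7] and, for rough kernels, to Christ [4] and Christ and Rubio de Francia [5]. Extracting a sum over primes and bounding its large values by high moments is a standard device; see Matomäki and Radziwiłł [12].

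Section 2 contains two estimates for averages over primes. Consistency is proved in Section 3 and the counterexamples are constructed in Section 4. Section 5 treats the nonrecursive estimator.

## 2. Preliminaries and Auxiliary Results

This section fixes the assumptions and establishes the $L^2$ estimate behind the consistency theorem.

Throughout, $0<a\le1$, $0<r<1$ and $\rho=r/p$, and one of the following holds:

(B1) $h_n=n^{-\rho}$;

(B2) $h_n=1/\lceil n^{\rho}\rceil$.

The first is the sequence of [9, Section 5]. The second is asymptotically equivalent to it, and so meets the hypotheses of [9] whenever the first does. Put $b=\rho$ under (B1) and $b=1$ under (B2). Each bandwidth is then $d^{-b}$ for a positive integer $d$.

The kernel $K$ is always a bounded p.d.f. We refer to the following conditions, of which the first three are those of [9]:

(K1) $|u|^pK(u)\to0$ as $|u|\to\infty$;

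(K2) $\int uK(u)\,du=0$;

(K3) $\int|u|^2K(u)\,du<\infty$;

(K4) $\int K(u)\log(2+|u|)\,du<\infty$;

(K5) $\displaystyle\int_0^{1/e}\frac{\omega_K(t)}{t\log(1/t)}\,dt<\infty$.

Write $\mathrm{Log}\,t=\max(1,\log t)$ and, for $0<t\le1$,
$$\phi_2(t)=1/\mathrm{Log}\,\mathrm{Log}(1/t),\qquad \phi_3(t)=1/\mathrm{Log}\,\mathrm{Log}\,\mathrm{Log}(1/t).$$
Condition (K3) implies (K4), and $\omega_K=O(\phi_2^\alpha)$ with $\alpha>1$ implies (K5).

DEFINITION 2.1. A sequence of estimators is *consistent a.e.* if, for every p.d.f. $f^*$ with $E|Y|<\infty$, it converges to $m(x)$ with probability one (w.p.1) at almost every $x$ with $f(x)>0$. It *fails a.e.* if there is a p.d.f. $f^*$ with $0\le Y\le2$ such that, at almost every $x$ with $f(x)>0$, it does not converge to $m(x)$ in probability.

The letter $C$ denotes positive constants depending only on $p,a,r$ and, once it is given, $K$. Let $\gamma_n=\prod_{k=2}^n(1-a_k)$, $w_{jn}=a_j\gamma_n/\gamma_j$ and $\beta_n=(1-a)\gamma_n$. By (2.1)–(2.3) and Lemma 2.1 of [9], we have $m_n=q_n/f_n$ whenever $f_n>0$, where
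$$f_n(x)=\sum_{j\le n}w_{jn}D_{h_j}K(x-X_j)+c\beta_n,\qquad q_n(x)=\sum_{j\le n}w_{jn}Y_jD_{h_j}K(x-X_j),\tag{2.1}$$
and
$$C^{-1}j^{a-1}n^{-a}\le w_{jn}\le Cj^{a-1}n^{-a},\qquad\sum_{j\le n}w_{jn}=1-\beta_n\to1.\tag{2.2}$$
For a function $F$ put $T_nF=\sum_{j\le n}w_{jn}D_{h_j}F$ and $\hat F(\xi)=\int F(u)e^{-iu\cdot\xi}du$.

The letter $\varpi$ denotes a prime, and $I_l$ is the set of integers in $(2^{l-1},2^l]$. We use two facts from number theory.

(P1) An interval of length $y\ge2$ contains at most $Cy/\log y$ primes (the Brun–Titchmarsh inequality, [13, Chapter 3]).

(P2) For $z\ge1$ and $y\ge2$, at most $Cz\exp(-\log z/(2\log y))$ positive integers $k\le z$ have no prime factor exceeding $y$ ([16, Chapter III.5, Theorem 1]; the case $z<y$ is trivial).

For $\nu\ge1$ let $V_\nu=\exp(2^{\nu/32})$ and
$$P_\nu(\tau)=\nu2^{-\nu}\sum_{\varpi\in I_\nu}(2^\nu/\varpi)^{ib\tau},\qquad P_\nu^\sharp=P_\nu\,1\{|P_\nu|>2^{-\nu/32}\}.$$
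By (P1), $|P_\nu|\le C$.

LEMMA 2.1. *If $\mathcal I$ is an interval of length $U$ with $1\le U\le V_\nu^2$, then $\int_{\mathcal I}|P_\nu^\sharp|^2\le CU^{1/4}$.*

PROOF. After a change of variable and an enlargement of the interval we may take $b=1$. We may also suppose that $N=2^\nu$ is large. A suitable multiple of a translated Fejér kernel majorizes $1_{\mathcal I}$ and has a Fourier transform bounded by $CU$ and supported in $[-1/U,1/U]$. Hence, for $c_k\ge0$,
$$\int_{\mathcal I}\Big|\sum_{k\le M}c_kk^{-i\tau}\Big|^2d\tau\le CU\sum_{|k-k'|\le M/U}c_kc_{k'}.\tag{2.3}$$
If $U\le N^{1/2}$, then (2.3) and (P1) give
$$\int_{\mathcal I}|P_\nu|^2\le CU\Big(\frac\nu N\Big)^2\frac N\nu\,\frac N{U\nu}=C.$$

If $U>N^{1/2}$, choose $s\ge1$ with $N^{s-1}<U\le N^s$. The $s$th power of $\sum_{\varpi\in I_\nu}\varpi^{-i\tau}$ has the form in (2.3), with $M=N^s$, $c_k\le s!$ and $\sum c_k\le N^s$. Therefore $\int_{\mathcal I}|P_\nu|^{2s}\le C\nu^{2s}s!$. For large $N$ both $s$ and $\nu^2$ are at most $N^{1/32}$. Since $s!\le s^{s-1}$,
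$$\int_{\mathcal I}|P_\nu^\sharp|^2\le C\nu^2(\nu^2sN^{1/16})^{s-1}\le CN^{1/32}N^{(s-1)/8}\le CU^{1/4}.\qquad\square$$

Define
$$A_\nu F=\nu2^{-\nu}\sum_{\varpi\in I_\nu}D_{(2^\nu/\varpi)^b}F .$$
The dilation factors lie in $[1,2)$, so $A_\nu$ has norm at most $C$ on $L^1$ and on $L^2$. Fix a smooth p.d.f. $\varphi$ supported in the unit ball, and put $\varphi_\nu=D_{1/V_\nu}\varphi$. The next lemma shows that $A_\nu F$ nearly annihilates finely oscillating functions, although $F$ is smoothed only at the very small scale $1/V_\nu$.

LEMMA 2.2. *Let $2^{-\nu}\le\eta\le1$ and $R\ge1$. Let $F=F_0*\varphi_\nu$, where $F_0\in L^2$ vanishes for $|u|>R$. Let $B=\sum_QB_Q$ be real and integrable, where the $Q$ are disjoint cubes of side at most $4\eta$, $B_Q$ vanishes off $Q$, $\int B_Q=0$ and $\|B_Q\|_1\le2^{p+1}|Q|$. Then*
$$\|A_\nu F*B\|_2^2\le CR^p\eta^{1/16}\|F_0\|_2^2\,\|B\|_1 .$$

PROOF. Group the cubes according to the unit lattice cube containing their centres. The convolutions of $A_\nu F$ with the groups have supports overlapping at most $CR^p$ times. It therefore suffices to prove the bound without $R^p$ when $B$ is supported in a ball of radius $C$. In that case
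$$\|B\|_1\le C,\qquad|\hat B(\xi)|^2\le C\|B\|_1\min(1,\eta^2|\xi|^2),\qquad\int_S|B|\le C(v+\eta)\tag{2.4}$$
for every slab $S$ of width $v$.

We estimate $\int|\widehat{A_\nu F}|^2|\hat B|^2$, writing $V=V_\nu$. By (2.4), the region $|\xi|\le e\eta^{-1/2}$ contributes at most $C\eta\|F_0\|_2^2\|B\|_1$. So does the region $|\xi|\ge V^2$, where $|\hat\varphi_\nu|\le C/V\le C\eta$. The rest is covered by the shells $e^k\le|\xi|\le e^{k+1}$, where $k$ is an integer with $\eta^{-1/2}\le e^k\le V^2$.

Fix such a $k$ and a unit vector $\sigma$. With a fixed $\chi\in C_c^\infty(R)$ satisfying $\chi\ge1_{[0,1]}$, set
$$g(v)=\hat F(e^{k+v}\sigma)1_{[0,2]}(v),\qquad W(v)=\chi(v)|\hat B(e^{k+v}\sigma)|^2,$$
$$g_1(v)=\nu2^{-\nu}\sum_{\varpi\in I_\nu}g\big(v+b\log(2^\nu/\varpi)\big).$$
Then $\hat g_1=P_\nu\hat g$, and $g_1(v)=\widehat{A_\nu F}(e^{k+v}\sigma)$ for $0\le v\le1$. We claim that
$$\int W|g_1|^2\le C\eta^{1/16}\|B\|_1\|g\|_2^2.\tag{2.5}$$
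The lemma follows from (2.5) on multiplying by $e^{kp}$, integrating in $\sigma$ and summing in $k$.

To prove the claim, write
$$\hat W(\tau)=\iint B(y)B(y')\,\Theta\big(\tau,e^k(y-y')\cdot\sigma\big)\,dy\,dy',\qquad\Theta(\tau,z)=\int\chi(v)e^{-i(\tau v+ze^v)}dv.$$
Van der Corput's second derivative estimate [15, Chapter VIII] gives $|\Theta|\le C(1+|z|)^{-1/2}$. When $|\tau|\ge C(1+|z|)$, two integrations by parts give $|\Theta|\le C\tau^{-2}$. In particular $|\Theta|\le C(1+|\tau|+|z|)^{-1/2}$ always. Summing the slab bound in (2.4) over dyadic widths, we find
$$\int|B(y')|\,\big(1+e^k|(y-y')\cdot\sigma|\big)^{-1/2}dy'\le C(\eta+e^{-k/2})\le C\eta^{1/4}.$$
Consequently $|\hat W(\tau)|\le C\|B\|_1\min(\eta^{1/4},|\tau|^{-1/2})$ for all $\tau$, and $|\hat W(\tau)|\le C\|B\|_1\tau^{-2}$ for $|\tau|\ge CV^2$. By subdivision, Lemma 2.1 extends to lengths up to $CV^2$. Thus, for every $\tau$,
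$$\begin{aligned}\int|\hat W(\tau-\tau')|\,|P_\nu^\sharp(\tau')|^2d\tau'&\le C\|B\|_1\Big\{\sum_{U=1,2,4,\dots}\min(\eta^{1/4},U^{-1/2})U^{1/4}+V^{-2}\Big\}\\&\le C\eta^{1/8}\|B\|_1.\end{aligned}\tag{2.6}$$

Let $g_2$ have Fourier transform $P_\nu^\sharp\hat g$. Then
$$\int W|g_1-g_2|^2\le\|W\|_\infty2^{-\nu/16}\|g\|_2^2\le C\eta^{1/16}\|B\|_1\|g\|_2^2.$$
Since $|\hat W|$ is even, the inequality $2xy\le x^2+y^2$ gives
$$\begin{aligned}\int W|g_2|^2&\le C\iint|\hat W(\tau-\tau')|\,|P^\sharp_\nu(\tau')\hat g(\tau)|\,|P_\nu^\sharp(\tau)\hat g(\tau')|\,d\tau\,d\tau'\\&\le C\iint|\hat W(\tau-\tau')|\,|P_\nu^\sharp(\tau')|^2|\hat g(\tau)|^2\,d\tau\,d\tau'.\end{aligned}$$
Together with (2.6), these two bounds prove (2.5). $\square$

## 3. Strong Consistency Almost Everywhere

We treat first the expectations in (2.1) and then the random fluctuations about them.

LEMMA 3.1. *Under (K4) and (K5), $T_nK*\theta\to\theta$ a.e. for every $\theta\in L^1(R^p)$.*

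PROOF. For continuous $\theta$ of compact support the assertion follows from (2.2). By the usual density argument it is enough to prove a weak type $(1,1)$ inequality for $\sup_nT_nK*\theta$, where $\theta\ge0$.

Put $d_n=h_n^{-1/b}$. By (2.2), the indices $j\le n$ with $h_j=d^{-b}$ have total weight at most $Cd^{-1}(d/d_n)^{ab/\rho}$, and only $d\le d_n$ occur. Under (B2) this uses the fact that there are at most $Cd^{1/\rho-1}$ such indices, all of order $d^{1/\rho}$. Hence
$$\sup_nT_nK*\theta\le C\sup_{l\ge0}S_l*\theta,\qquad S_l=2^{-l}\sum_{d\in I_l}D_{d^{-b}}K.$$
Chebyshev's inequality disposes of $l=0$.

For $1\le\nu\le l$, let $\mathcal E_{l\nu}$ be the set of integers in $(2^{l-\nu-1},2^{l-\nu+1})$ with no prime factor exceeding $2^\nu$. Removing the largest prime factor from each $d\in I_l$ shows that
$$S_l\le\tilde S_l:=\sum_{\nu=1}^lM_{l\nu}K,\qquad M_{l\nu}F=\frac{2^{\nu-l}}{\nu}\sum_{k\in\mathcal E_{l\nu}}D_{(2^\nu k)^{-b}}A_\nu F.$$
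Put $\kappa_{l\nu}=2^{\nu-l}|\mathcal E_{l\nu}|/\nu$. By (P2), $\kappa_{l\nu}\le C\nu^{-1}e^{-l/(2\nu)}$. It follows that
$$\sum_{\nu\le l}\kappa_{l\nu}\le C,\qquad\sum_{l\ge\nu}\kappa_{l\nu}\le C,\qquad\|M_{l\nu}F\|_1\le C\kappa_{l\nu}\|F\|_1.\tag{3.1}$$

Take the Calderón–Zygmund decomposition $\theta=\theta_0+\sum B_Q$ at height one. Thus $0\le\theta_0\le2^p$, the $Q$ are disjoint dyadic cubes with $\sum|Q|\le\|\theta\|_1$, and $B_Q$ vanishes off $Q$, has integral zero and satisfies $\|B_Q\|_1\le2^{p+1}|Q|$. By (3.1), $\tilde S_l*\theta_0\le C$. Let $B_{ls}$ be the sum of those $B_Q$ for which $Q$ has side $2^{-\lfloor bl\rfloor-s}$. Then
$$\sum_l\|B_{ls}\|_1\le C\|\theta\|_1\ \text{ for each }s,\qquad\sum_s\|B_{ls}\|_1\le C\|\theta\|_1\ \text{ for each }l.\tag{3.2}$$

*Large cubes.* Put $\zeta(R)=\int_{|u|>R}K$. By (K4), $\sum_{s\ge0}\zeta(2^{\varepsilon s}/4)<\infty$ for every $\varepsilon>0$. Let $\Omega$ be the union of the tripled cubes $3Q$, so that $|\Omega|\le C\|\theta\|_1$. All dilations occurring in $\tilde S_l$ are at most $4\cdot2^{-bl}$. Therefore
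$$\sum_l\sum_{s\le0}\int_{\Omega^c}|\tilde S_l*B_{ls}|\le C\sum_{s\le0}\zeta(2^{|s|}/4)\sum_l\|B_{ls}\|_1\le C\|\theta\|_1.\tag{3.3}$$

*Small cubes.* For $1\le s\le\nu\le l$, put $B_{l\nu s}=B_{ls}$ if $s<\nu$, and $B_{l\nu\nu}=\sum_{s\ge\nu}B_{ls}$. The part of $\tilde S_l*\theta$ still to be estimated is $\sum_{\nu,s}M_{l\nu}K*B_{l\nu s}$. From (3.1) and (3.2) we obtain
$$\begin{aligned}\sum_{l,\nu}\kappa_{l\nu}\|B_{l\nu s}\|_1&\le C\|\theta\|_1\quad\text{for each }s,\\ \sum_{l,s}\kappa_{l\nu}\|B_{l\nu s}\|_1&\le C\|\theta\|_1\quad\text{for each }\nu.\end{aligned}\tag{3.4}$$
In the first line, the terms with $\nu>s$ use the first bound of (3.1), and those with $\nu=s$ use the second.

Let $R_s=2^{s/(32p)}$ and $F_{\nu s}=(K1_{\{|u|\le R_s\}})*\varphi_\nu$. Then $\|K-F_{\nu s}\|_1\le\omega_K(1/V_\nu)+\zeta(R_s)$. The substitution $t=\exp(-2^{y/32})$ in (K5) and the monotonicity of $\omega_K$ show that $\sum_\nu\omega_K(1/V_\nu)<\infty$. Hence (3.4) gives
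$$\sum_{l,\nu,s}\|M_{l\nu}(K-F_{\nu s})*B_{l\nu s}\|_1\le C\|\theta\|_1.\tag{3.5}$$

For $k\in\mathcal E_{l\nu}$, the cubes of $B_{l\nu s}$ have side at most $4\cdot2^{-s}(2^\nu k)^{-b}$. After rescaling by $(2^\nu k)^{-b}$, Lemma 2.2 applies with $\eta=2^{-s}$ and $R=R_s$. It yields
$$\|M_{l\nu}F_{\nu s}*B_{l\nu s}\|_2\le C\kappa_{l\nu}2^{-s/64}\|B_{l\nu s}\|_1^{1/2}.$$
Put $U_{ls}=\sum_\nu M_{l\nu}F_{\nu s}*B_{l\nu s}$. The Cauchy–Schwarz inequality, (3.1) and (3.4) give $\sum_l\|U_{ls}\|_2^2\le C2^{-s/32}\|\theta\|_1$. Thus
$$\Big\|\sup_l\Big|\sum_sU_{ls}\Big|\Big\|_2\le\sum_s\Big(\sum_l\|U_{ls}\|_2^2\Big)^{1/2}\le C\|\theta\|_1^{1/2}.\tag{3.6}$$

Applying Chebyshev's inequality to (3.3), (3.5) and (3.6), we conclude that $|\{\sup_l\tilde S_l*\theta>C\}|\le C\|\theta\|_1$. By homogeneity this is the required inequality. $\square$

LEMMA 3.2. *Assume (K4) and (K5). Let $\psi\ge0$ be a Borel function with $E\psi(Y)<\infty$, and put $\theta(x)=\int\psi(y)f^*(x,y)\,dy$. Then, for almost every $x$,*
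$$\sum_{j\le n}w_{jn}\psi(Y_j)D_{h_j}K(x-X_j)\to\theta(x)\quad\text{w.p.1.}$$

PROOF. Let $W_j=\psi(Y_j)D_{h_j}K(x-X_j)$ and $W_j'=W_j1\{W_j\le j\}$. Splitting the sum at $j^{1-r}=z$ shows that $\sum_jj^{-r}\min(1,z^2j^{2r-2})\le Cz$ for all $z\ge0$. Since $h_j^p$ is of order $j^{-r}$,
$$\int\sum_jE\min\Big(1,\frac{W_j^2}{j^2}\Big)dx=E\int\sum_jh_j^p\min\Big(1,\frac{\psi(Y)^2K(u)^2}{j^2h_j^{2p}}\Big)du\le C\,E\psi(Y).$$
So for almost every $x$ both $\sum P(W_j\ne W_j')$ and $\sum a_j^2\operatorname{Var}W_j'$ converge. The Borel–Cantelli lemma, Kolmogorov's convergence criterion and Kronecker's lemma then give $\sum_{j\le n}w_{jn}(W_j-EW_j')\to0$ w.p.1.

Define $\theta_M$ like $\theta$, with $\psi1\{\psi\le M\}$ in place of $\psi$. Once $jh_j^p\ge M\|K\|_\infty$, we have
$$D_{h_j}K*\theta_M(x)\le EW_j'\le D_{h_j}K*\theta(x).$$
By Lemma 3.1, for almost every $x$ all limit points of $\sum_jw_{jn}EW_j'$ lie in $[\theta_M(x),\theta(x)]$. It remains to let $M\to\infty$ through the integers. $\square$

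THEOREM 3.1. *Let (B1) or (B2) hold, and let the bounded p.d.f. $K$ satisfy (K4) and (K5). Then, for every p.d.f. $f^*$ with $E|Y|<\infty$,*
$$\lim_{n\to\infty}m_n(x)=m(x)\quad\text{w.p.1}$$
*at almost every $x$ with $f(x)>0$.*

PROOF. Apply Lemma 3.2 with $\psi(y)=1$, $y^+$ and $y^-$. By (2.1), for almost every $x$ we have $f_n(x)\to f(x)$ and $q_n(x)\to q(x)$ w.p.1. If $f(x)>0$, then eventually $m_n(x)=q_n(x)/f_n(x)$. $\square$

## 4. Sharpness of the Condition on the Kernel

We now show that (K1)–(K3) cannot replace (K5). The first lemma reduces the problem to a construction involving finitely many $n$. It also covers the Nadaraya–Watson estimator
$$\bar m_n(x)=\sum_{j\le n}Y_jK((x-X_j)/h_n)\Big/\sum_{j\le n}K((x-X_j)/h_n),$$
for which $T_nF$ is replaced by $\bar T_nF=D_{h_n}F$. Let $Q_0=[0,1]^p$, and let $\phi$ be a function on $(0,1]$ with $\phi(t)\ge t$.

LEMMA 4.1. *Suppose that the following holds.*

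*Condition D: There is $c_1>0$ with the following property. For every nonzero $H\ge0$ in $C_c^\infty(R^p)$ and every $\varepsilon>0$, one can find a smooth $F$ with $0\le F\le H$, a probability measure $\mu$ on $Q_0$ and an integer $n_1$ such that*

(D1) *$\|F\|_1\le\varepsilon$, and $\omega_F\le\varepsilon\phi$ on $(0,1]$;*

(D2) *$\max_{n\le n_1}T_nF*\mu\ge c_1\|H\|_1$ on $Q_0$, outside a set of measure at most $\varepsilon$.*

*Then $\{m_n\}$ fails a.e. for some positive, even, bounded $C^\infty$ p.d.f. $K$ satisfying (K1)–(K3) and $\omega_K=O(\phi)$. The same is true with $\bar T_n$ and $\bar m_n$ in place of $T_n$ and $m_n$.*

PROOF. The function $(1+|u|)^{-p}$ is not integrable. We can therefore choose $H_k\in C_c^\infty$, supported in $\{|u|\ge k\}$, with $0\le H_k\le2^{-k}(1+|u|)^{-p}$ and $\|H_k\|_1\ge4^k$. Apply Condition D with $\varepsilon_k\le2^{-k}$ so small that $\int|u|^2F_k\le2^{-k}$. Only finitely many Lipschitz functions $T_nF_k$ occur in (D2). So, at the cost of halving $c_1$, we may replace $\mu_k$ by a p.d.f. $g_k$ on $Q_0$.

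Let $K$ be the p.d.f. proportional to
$$e^{-|u|^2}+\sum_{k\ge1}\{F_k(u)+F_k(-u)\},$$
and let $g=\sum_{k\ge1}2^{-k}g_k$. The series for $K$ is locally finite. Condition (K1) holds because each $F_k$ has compact support and $|u|^pF_k\le2^{-k}$. The other stated properties of $K$ are immediate.

By (D2) and the Borel–Cantelli lemma, $\sup_nT_nK*g(x)=\infty$ for almost every $x\in Q_0$. Fix such an $x$ with $g(x)<\infty$. Each $T_nK*g(x)$ is finite, so these numbers tend to infinity along a subsequence. Take
$$f^*(x,y)=\tfrac12\{1_{Q_0}(x)1_{[0,1]}(y)+g(x)1_{[1,2]}(y)\}.$$
Then $\{f>0\}=Q_0$ and $m(x)<3/2$, while
$$Ef_n(x)=\tfrac12T_nK*g(x)+O(1),\qquad Eq_n(x)=\tfrac34T_nK*g(x)+O(1).$$
The summands in (2.1) are independent and lie in $[0,C]$, so each variance is at most $C$ times the corresponding mean. By Chebyshev's inequality, $m_n(x)\to3/2$ in probability along the subsequence. For $\bar m_n$ the argument is identical, with weights $1/n$ and the common bandwidth $h_n$. $\square$

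The measure in Condition D will be the uniform distribution $\mu_L$ on the set of $y\in Q_0$ with $y_1\in\{0,1/L,\dots,(L-1)/L\}$. Suppose that $Lh\ge1$ and that $D_hH(x-\cdot)$ is supported in the interior of $Q_0$. Then $D_hH*\mu_L(x)$ is a Riemann sum for $\|H\|_1$, with error at most $C_H/(Lh)$. Here and below $C_H$ may also depend on $H$. Hence, given $H$ and $\varepsilon$, there are $\delta\in(0,1)$ and a cube $Q_1\subset Q_0$ with $|Q_0\setminus Q_1|\le\varepsilon/2$ such that
$$D_hH*\mu_L\ge\tfrac12\|H\|_1\ \text{ on }Q_1\qquad\text{whenever }h\le\delta\text{ and }Lh\ge1/\delta.\tag{4.1}$$

LEMMA 4.2. *For each integer $J\ge1$ there are nonempty sets $\Gamma,\Xi$ of positive integers not exceeding $\exp(2^{CJ})$ such that $|\Xi|\ge J|\Gamma|/6$ and the following holds: for every $\xi\in\Xi$ there is $l\in(J,2J]$ with $\xi/d\in\Gamma$ for all $d\in I_l$.*

PROOF. Let $y=4^J$ and $\Pi=\prod_{\varpi\le y}\varpi^{2J}$. Let $\Phi$ consist of the products $\prod_{\varpi\le y}\varpi^{e_\varpi}$ with $0\le e_\varpi<4Jy$, and let $\Phi^+$ consist of those with $0\le e_\varpi<4J(y+1)$. Then $|\Phi^+|\le(1+1/y)^y|\Phi|<3|\Phi|$, and $\max\Phi^+\le\exp(2^{CJ})$.

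For integers $z$ put
$$\Phi_z=\Phi\cap[2^z,2^{z+1}),\qquad\Gamma_z=\Phi^+\cap[2^z\Pi,2^{z+2}\Pi).$$
Since $\sum_z|\Gamma_z|=2|\Phi^+|$, some $z$ has $|\Gamma_z|<6|\Phi_z|$. Take $\Gamma=\Gamma_z$ and
$$\Xi=\{2^lk\Pi:\ k\in\Phi_z,\ J<l\le2J\}.$$
Then $\Xi\subset\Phi^+$ and $|\Xi|=J|\Phi_z|$. For $l\le2J$, every $d\in I_l$ divides $\Pi$ and satisfies $1\le2^l/d<2$. Hence $2^lk\Pi/d\in\Gamma$. $\square$

THEOREM 4.1. *Let $\phi=\phi_3$ under (B1) and $\phi=\phi_2$ under (B2). There is a positive, even, bounded $C^\infty$ p.d.f. $K$, satisfying (K1)–(K3) and $\omega_K=O(\phi)$, for which $\{m_n\}$ fails a.e.*

PROOF. We verify Condition D. Given $H$ and $\varepsilon$, we shall choose large integers $\Delta$, $\nu_1$ and $J_0$, in this order. Put $J_\nu=2^\nu J_0$ for $1\le\nu\le\nu_1$, and $L=8^{J_{\nu_1}}$. We take $J_0$ so large that $\max(\Delta,1/b)\le L\le\exp(2^{J_0})$.

*Construction at stage $\nu$.* Let $J=J_\nu$ and take $\Gamma,\Xi$ from Lemma 4.2. Let $Z$ be the largest of $L$ and the elements of $\Gamma\cup\Xi$, so that $Z\le\exp(2^{CJ})$. Put $M=\Delta J|\Gamma|Z^3\le Z^6$. Choose $\lambda\ge Z$ such that
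$$\langle\lambda\xi^b\rangle\le1/(LM)\quad\text{for all }\xi\in\Xi,\tag{4.2}$$
where $\langle\cdot\rangle$ is the distance to the nearest integer. Under (B2) we take $\lambda=Z$. Under (B1), Dirichlet's simultaneous approximation theorem, applied to the numbers $Z\xi^b$, provides $\lambda\le Z(LM)^Z$.

Divide the circle $R/\mathbb Z$ into $M$ equal arcs. Let $\mathcal B$ be the union of $Z^3$ of them, chosen uniformly at random and independently at the different stages. Take a smooth 1-periodic $\psi$ with $0\le\psi\le1$ and $|\psi'|\le CM$, equal to one within distance $1/M$ of $\mathcal B$ and zero beyond distance $2/M$. Put
$$\Psi_\nu(t)=1-\prod_{\gamma\in\Gamma}\{1-\psi(L\lambda\gamma^bt)\}.$$
Since $\int_0^1\psi\le5/(\Delta J|\Gamma|)$ and $L\lambda\gamma^b\ge1$, every choice of $\mathcal B$ gives
$$\sup_t\int_t^{t+1}\Psi_\nu\le\frac{10}{\Delta J_\nu},\qquad|\Psi_\nu'|\le\frac{\Lambda_\nu}{\Delta J_\nu},\qquad\text{where }\Lambda_\nu=C\lambda Z^{11}\ge1.\tag{4.3}$$
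We have $\Lambda_\nu\le\exp(2^{CJ_\nu})$ under (B2), and $\Lambda_\nu\le\exp\exp(2^{CJ_\nu})$ under (B1). In both cases
$$1/J_\nu\le C\phi(\Lambda_\nu^{-2}).\tag{4.4}$$
Define
$$F(u)=H(u)\Big[1-\prod_{\nu=1}^{\nu_1}\{1-\Psi_\nu(u_1)\}\Big].$$

*Verification of (D1).* By (4.3), $\|F\|_1\le C_H/\Delta$ and, for $t\le1$,
$$\omega_F(t)\le\frac{C_H}\Delta\sum_\nu\frac{\min(1,t\Lambda_\nu)}{J_\nu}.$$
The terms with $\Lambda_\nu\le t^{-1/2}$ add up to at most $t^{1/2}\le\phi(t)$. For the other terms (4.4) gives $1/J_\nu\le C\phi(t)$. These add up to at most $C\phi(t)$, because $J_\nu$ grows geometrically. Thus (D1) holds for large $\Delta$, whatever the later choice of $\nu_1$ and $J_0$.

*Verification of (D2).* Say that $x\in Q_0$ is *caught* at stage $\nu$ if $L\lambda\xi^bx_1\in\mathcal B$ modulo one for some $\xi\in\Xi$. The numbers $L\lambda\xi^b$ differ pairwise by at least $L\lambda bZ^{b-1}\ge1$. Hence the points $L\lambda\xi^bx_1$ lie in distinct arcs, except for $x$ in a set of measure at most $4Z^2/M\le4/L$. When they lie in distinct arcs, the probability that $x$ is not caught at this stage is at most
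$$(1-Z^3/M)^{|\Xi|}\le e^{-1/(6\Delta)}.$$
By Fubini's theorem we can fix the sets $\mathcal B$ so that the points caught at no stage have measure at most $e^{-\nu_1/(6\Delta)}+4\nu_1/L$. This is at most $\varepsilon/2$ if $\nu_1$ and then $J_0$ are large.

Let $x\in Q_1$ be caught at some stage through $\xi$, and let $l$ correspond to $\xi$ in Lemma 4.2. For $d\in I_l$ put $h=d^{-b}$ and $\gamma=\xi/d\in\Gamma$. If $y_1=k/L$ with $0\le k<L$, then
$$L\lambda\gamma^b\,\frac{x_1-y_1}h=L\lambda\xi^bx_1-k\lambda\xi^b.$$
By (4.2), this point is within $1/M$ of $\mathcal B$ modulo one. Therefore $D_hF*\mu_L(x)=D_hH*\mu_L(x)$. Moreover $h\le2^{-bJ_0}$ and $Lh\ge2^{J_0}$, so (4.1) applies when $J_0$ is large.

Finally, take $n=\lfloor2^{lb/\rho}\rfloor$. Each $j\in(n/2,n]$ has $h_j=d^{-b}$ with $d\in I_l$. By (2.2),
$$T_nF*\mu_L(x)\ge\tfrac12\|H\|_1\sum_{n/2<j\le n}w_{jn}\ge C^{-1}\|H\|_1 .$$
Only finitely many $n$ occur in this way, which proves (D2). $\square$

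Theorems 3.1 and 4.1 together give the following.

COROLLARY 4.1. *Let (B2) hold and let $\alpha>0$. Then $\{m_n\}$ is consistent a.e. for every bounded p.d.f. $K$ satisfying (K1)–(K3) and $\omega_K(t)=O((\log\log1/t)^{-\alpha})$ as $t\to0$ if and only if $\alpha>1$.*

REMARK 4.1. Under (B1) we have proved the "if" part of this statement, but not the "only if" part. The additional logarithm in Theorem 4.1 is lost only in the use of Dirichlet's theorem for (4.2).

## 5. Comparison with the Nonrecursive Estimator

The estimator $\bar m_n$ uses a single bandwidth at time $n$, so one dilate of the kernel aligned with the density can spoil it. In Section 4 a whole block of dilates had to be aligned at once. This is why much more regular kernels now give counterexamples.

THEOREM 5.1. *Let (B1) or (B2) hold and let $0<\alpha<1/2$. There is a positive, even, bounded $C^\infty$ p.d.f. $K$, satisfying (K1)–(K3) and $\omega_K(t)=O(t^\alpha)$, for which $\{\bar m_n\}$ fails a.e.*

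PROOF. We verify Condition D for $\bar T_n$ and $\phi(t)=t^\alpha$. Given $H$ and $\varepsilon$, take $\delta$ and $Q_1$ from (4.1), and fix an integer $A\ge1/\delta$. For a large integer $J$, let $\psi$ be smooth and 1-periodic with $0\le\psi\le1$ and $|\psi'|\le CJ$, equal to one for $\langle t\rangle\le1/J$ and zero for $\langle t\rangle\ge2/J$. Put $F(u)=H(u)\psi(AJu_1)$. Then $\|F\|_1\le C_H/J$ and $\|\nabla F\|_1\le C_HAJ$, so that
$$\omega_F(t)\le C_HA\min(1/J,Jt)\le C_HAJ^{2\alpha-1}t^\alpha.$$
Fix $J$ so large that (D1) holds.

Let $k\ge1/\delta$ be an integer and put $L=AJk$. For $x\in Q_1$, Dirichlet's theorem gives $1\le d\le J$ with $\langle dLx_1\rangle\le1/J$. Put $h=1/(kd)$. For $y$ in the support of $\mu_L$, the number $AJ(x_1-y_1)/h$ differs from $dLx_1$ by an integer. Also $h\le\delta$ and $Lh\ge A$. By (4.1),
$$D_hF*\mu_L(x)=D_hH*\mu_L(x)\ge\tfrac12\|H\|_1.$$

A ball of radius $C_Hh$ has $\mu_L$-measure at most a constant times $h^p$. Hence, for $h/2\le h'\le2h$,
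$$|D_{h'}F*\mu_L(x)-D_hF*\mu_L(x)|\le C_F|h'/h-1|,$$
where $C_F$ does not depend on $k$. Since $h_n\to0$ and $h_{n+1}/h_n\to1$, for large $k$ each of the $J$ values $1/(kd)$ is approximated by some $h_n$ with ratio as close to one as we wish. This proves (D2) with $c_1=1/4$. $\square$

The kernel just constructed satisfies (K4) and (K5), so Theorem 3.1 applies to it.

COROLLARY 5.1. *Let (B1) or (B2) hold. There is a positive, even, bounded $C^\infty$ p.d.f. $K$ satisfying (K1)–(K3) such that the recursive estimators $\{m_n\}$ are consistent a.e. for every $0<a\le1$, whereas the Nadaraya–Watson estimators with the same kernel and bandwidths fail a.e.*
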